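# Minimax Regret of Continuous-time Model-based Reinforcement Learning with Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

Published regret bounds for continuous-time reinforcement learning with kernel dynamics assume that a measurement reveals the whole state. We determine the minimax regret when it reveals only a noisy output, without assuming observability or controllability. Let $W$ describe the spectral decay of the kernel, with $W(r)=r^\nu$ for Matérn-$\nu$, and put $\Phi(r)=W(\sqrt r\,W(r))$. With rate-limited inputs and one measurement per episode, the minimax regret over $N$ episodes is
$$N^{1/2+o(1)}+\frac{N}{\Phi\big((\log N)^{1+o(1)}\big)}.$$
For Matérn kernels with $\nu>1$, this equals $N(\log N)^{-\nu(\nu+1/2)+o(1)}$ in every state dimension from two on. In general, the regret exponent drops from $1$ to $1/2$ when $W\circ W$ passes the exponential function. The upper bound rests on a communication protocol that simulates an ODE with few bits. The lower bound needs only one hidden coordinate.

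## 1 Introduction

Most controlled processes are seen through a few sensors. A clinician reads a blood marker, while the quantities that drive it remain unobserved. Such a process is naturally described by an ordinary differential equation (ODE) with a hidden state.

Treven et al. (2023) proved regret bounds for unknown ODEs in a reproducing kernel Hilbert space (RKHS), and made the choice of measurement times part of the learning problem. Their regret is of order $\gamma_N\sqrt N$, where $\gamma_N$ is the information gain of the kernel. Each of their measurements contains the exact state and a noisy derivative, so learning the dynamics is a regression problem. They left partially observable systems open.

With a hidden state, the regression inputs are missing and the vector field is not identifiable. Only the map from input signals to output signals can be learned, and its domain is infinite-dimensional. We ask for which kernels this can be done, and at what cost.

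**Contributions.** We give upper and lower bounds on the minimax regret that match, up to the $o(1)$ terms above, for isotropic kernels with regular spectral decay (Theorem 4). The bounds depend on the smoothness function $W$ composed with itself. The table gives examples, where $d$ is the combined dimension of state and input.

| Kernel | $W(r)$ | State and derivative measured (bound of Treven et al.) | Hidden state (minimax) |
|---|---|---|---|
| Matérn, $\nu>1$ | $r^\nu$ | $\tilde O\big(N^{\frac12+\frac d{2\nu+d}}\big)$ | $N(\log N)^{-\nu(\nu+\frac12)+o(1)}$ |
| Quasi-polynomial spectrum, $p>1$ | $e^{(\log r)^p}$ | $N^{\frac12+o(1)}$ | $Ne^{-(1+o(1))(\log\log N)^{p^2}}$ |
| Gevrey, analytic, RBF | $e^{\Theta(r^a)}$, $a>0$ | $N^{\frac12+o(1)}$ | $N^{\frac12+o(1)}$ |

The second row shows that infinite smoothness and subpolynomial information gain do not give a polynomial learning rate. The third shows that analyticity is unnecessary. The boundary lies at *half-exponential* decay, $W(W(r))=e^r$ (Corollary 5).

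## 2 Problem setting

We rescale time so that the horizon is $1$, and consider
$$\dot x=f^*(x,u),\qquad x(0)=0,\qquad y=Hx+h^*(x,u).$$
Here $x\in\mathbb R^{d_x}$, $u\in[-1,1]^{d_u}$, $y\in\mathbb R^{d_y}$ and $d=d_x+d_u$. The system $g^*=(f^*,h^*)$ is unknown. The matrix $H$ is known, has norm at most one, and may be zero. We write $y_g(u,t)$ for the output of a system $g$ at time $t$ under input $u$, and $|\cdot|$ for the maximum norm.

The class $\Pi$ consists of all inputs that are $L_u$-Lipschitz in time, for a fixed $L_u>0$. If $L_u\ge L_\pi\sup|f^*|$, it contains the input generated by every $L_\pi$-Lipschitz state feedback. Our upper bounds therefore also hold against the policies of Treven et al. (2023).

An input has cost
$$J(u)=\int_0^1c\big(y_{g^*}(u,t),u(t)\big)\,dt,$$
where $c$ is known and $1$-Lipschitz. When $H=0$ and $c(y,u)=y_1$, the running cost is an unknown function of an entirely hidden state.

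**Definition 1 (Measurement selection strategy).** In episode $n$, the learner applies $u_n\in\Pi$. Its measurement selection strategy (MSS) picks one time $t_n\in[0,1]$. The learner observes $y_{g^*}(u_n,t_n)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$.

**Performance measure.** The regret is $R_N=\sum_{n\le N}\big(J(u_n)-\min_\Pi J\big)$. For the class $\mathcal G$ specified next, the minimax regret is
$$\mathfrak R_N=\sup_{H,c}\ \inf_{\text{learner}}\ \sup_{g^*\in\mathcal G}\ \mathbb E R_N .$$

### 2.1 Assumptions

**Assumption 1 (Kernel dynamics).** The class $\mathcal G$ contains all systems whose components have norm at most $B$ in the RKHS of a stationary kernel $k$ on $\mathbb R^d$. The spectral density of $k$ satisfies
$$S(\xi)\asymp\langle\xi\rangle^{-d}\,W(\langle\xi\rangle)^{-2},\qquad\langle\xi\rangle=\max\{1,\|\xi\|_2\},$$
for a continuous increasing function $W:[1,\infty)\to[1,\infty)$.

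Thus a feature of width $1/r$ can have height about $1/W(r)$.

**Assumption 2 (Regular decay).** There are $\nu\in(1,\infty]$, $p\in[1,\infty]$ and $\kappa\in[0,\infty]$ such that, for all $a>1$ and as $r\to\infty$,
$$\frac{\log W(r)}{\log r}\to\nu,\qquad\frac{\log W(r^a)}{\log W(r)}\to a^p,\qquad\frac{\log\log W(r)}{\log r}\to\kappa .$$

The condition $\nu>1$ makes the dynamics Lipschitz. The rest only excludes spectra that oscillate between different rates of decay.

The letter $C$ denotes constants that may change between occurrences. They may depend on the dimensions, on $k,B,L_u,\sigma$, and on any exponents that have been fixed.

## 3 Continuous-time RL Algorithms with Hidden States

**Model complexity.** We use two measures of the complexity of the maps $y_g$.

**Definition 2.** The *approximate rank* $\mathcal K(\varepsilon)$ is the smallest dimension of a space of bounded Borel functions on $\Pi\times[0,1]$ that approximates every coordinate of every $y_g$, $g\in\mathcal G$, uniformly within $\varepsilon$.

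A finite set $\mathcal Q\subset\Pi\times[0,1]$ is an *$(A,\varepsilon)$-design* if, for all $g,g'\in\mathcal G$,
$$\sup_{\Pi\times[0,1]}|y_g-y_{g'}|\le A\max_{\mathcal Q}|y_g-y_{g'}|+\varepsilon .$$

Each measure comes with a standard algorithm.

> **Algorithm 1: Optimism over outputs.** Take features for a space attaining $\mathcal K(1/N)$. Let $\mu_n$ and $\sigma_n$ be the ridge prediction and its width after $n$ episodes. In episode $n$:
> 1. Apply a $1/N$-minimizer $u_n$ of $\int_0^1\big[c(\mu_{n-1}(u,t),u(t))-\beta\sigma_{n-1}(u,t)\big]dt$.
> 2. Measure at a time where $\sigma_{n-1}(u_n,\cdot)$ is at least half its supremum.
> 3. Update the regression.

> **Algorithm 2: Explore a design, then commit.** Measure each point of an $(A,\varepsilon)$-design $\lceil C(A/\varepsilon)^2\log N\rceil$ times. Choose $\hat g\in\mathcal G$ that fits all averages within $\varepsilon/A$, or any $\hat g$ if none does. In the remaining episodes, apply an optimal input for $\hat g$.

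**Proposition 1.** *With $\beta=C\mathcal K(1/N)\sqrt{\log N}$, Algorithm 1 satisfies*
$$\mathbb ER_N\le C\,\mathcal K(1/N)^{3/2}\sqrt N\log N.$$
*For $A\ge1\ge\varepsilon$, Algorithm 2 satisfies*
$$\mathbb ER_N\le C\big(|\mathcal Q|(A/\varepsilon)^2\log N+\varepsilon N\big).$$

The main work is to bound the two complexities.

### 3.1 Features and measurement designs

To predict outputs within $\varepsilon$, we may discard frequencies above $\Omega\approx W^{-1}(1/\varepsilon)$. What remains is holomorphic and Lipschitz on a strip of width $1/\Omega$. It therefore suffices to locate the trajectory within $1/\Omega$, which is far coarser than $\varepsilon$. A Taylor expansion supplies the remaining accuracy.

Suppose now that one party knows the input and another knows the system. A trajectory is a curve, so it meets only $O(r)$ cells of width $1/r$, whatever the dimension. We show that the parties can locate it within about $1/(\sqrt r\,W(r))$ by exchanging about $r$ bits. Each transcript gives one Taylor expansion. Hence about $e^r$ expansions achieve accuracy $1/\Phi(r)$, where
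$$\Phi(r):=W\big(\sqrt r\,W(r)\big).$$

**Proposition 2 (Infinite smoothness).** *Let $\nu=\infty$ and $\gamma\in(0,1)$. Let $r$ be large and $\max\{1/\Phi(r),e^{-r^2}\}\le\varepsilon\le1/r$. Then*
$$\mathcal K(\varepsilon)\le\varepsilon^{-\gamma}\exp(r^{1+\gamma}),$$
*and there is a $(4\varepsilon^{-\gamma},10\varepsilon^{1-\gamma})$-design of size at most $2\varepsilon^{-\gamma}\exp(2r^{1+\gamma})$.*

Passing from features to a design amplifies the approximation error. For finite $\nu$, this loss would change the exponent. We avoid it by repeatedly replacing pieces of the input with pieces from a short list.

**Proposition 3 (Finite smoothness).** *Let $\nu<\infty$ and let $\alpha\in(1,\nu)$ be a non-integer. For all large $r$, there is an $(r^C,\,Cr^{-\alpha(\alpha+1/2)})$-design of size at most $\exp(r\log^Cr)$.*

### 3.2 Minimax regret for kernel dynamics

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $d_x\ge2$ and $d_u,d_y\ge1$. For every $\gamma\in(0,1/2)$ and all sufficiently large $N$,*
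$$\max\left\{\frac{\sqrt N}C,\ \frac N{\Phi\big((\log N)^{1+\gamma}\big)}\right\}\ \le\ \mathfrak R_N\ \le\ N^{\frac12+\gamma}+\frac N{\Phi\big((\log N)^{1-\gamma}\big)} .$$

For Matérn kernels, $\Phi(r)=r^{\nu(\nu+1/2)}$. The optimal average regret is therefore $(\log N)^{-3+o(1)}$ for Matérn-$3/2$ and $(\log N)^{-15/2+o(1)}$ for Matérn-$5/2$.

**Corollary 5 (Half-exponential threshold).** *Let $a>0$, under the same assumptions.*

1. *If $W(W(r))\ge\exp(r^{1+a})$ for all large $r$, then $\mathfrak R_N=N^{1/2+o(1)}$.*
2. *If $W(W(r))\le\exp(r^{1-a})$ for all large $r$, then $\mathfrak R_N=N^{1-o(1)}$.*

Below the threshold, the lower bound holds for a much stronger learner. It may know $h^*$, and it may observe the output and all state coordinates but one, continuously and without noise.

**Summary.** Above the threshold, one noisy output measurement per episode gives the square-root exponent, even for unobservable systems. Below it, more frequent or more accurate output measurements do not improve the rate.

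## 4 Related work

**Continuous-time reinforcement learning.** Treven et al. (2023) carried optimistic kernel methods (Curi et al., 2020; Kakade et al., 2020) over to ODEs. Later work treats interaction costs (Treven et al., 2024), general function classes (Zhao et al., 2025a,b) and scalable exploration (Iten et al., 2025). All of these measure the full state.

**Partial observability.** Regret guarantees are known for linear systems (Lale et al., 2020) and for weakly revealing decision processes (Liu et al., 2022). Without such structure, combination locks force a cost exponential in the number of steps (Krishnamurthy et al., 2016). Our lower bound adapts that idea and the flat link functions used in nonlinear bandit lower bounds (Dong et al., 2021). In our setting, horizon and dimension are fixed, and the kernel determines how long a lock fits into the system.

**Identification of input-output maps.** For analytic systems, Sussmann (1979) and Sontag (2002) show that few noiseless experiments distinguish all distinguishable models. Hanson et al. (2021) bound prediction risk on average over a given input distribution. Control requires noise-robust guarantees uniformly over inputs, which Propositions 2 and 3 provide. Li and Scarlett (2022) study compositions of RKHS functions with finite-dimensional inputs.

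**Techniques.** Bounding widths by localization and Taylor expansion is the method of Cohen and DeVore (2016). Their localization covers the whole parameter set, which here would cost about $r^d$ bits. We localize interactively along the trajectory, using the classical relation between protocols, rectangles and rank (Kushilevitz and Nisan, 1997). We also use coefficient thresholding (DeVore, 1998), barycentric spanners (Awerbuch and Kleinberg, 2004) and anchored decompositions (Kuo et al., 2010). Lattimore et al. (2020) analyze the error amplification that Proposition 3 avoids.

## 5 Conclusion

With a hidden state, the cost of learning to control an ODE is governed by $W(\sqrt r\,W(r))$. This gives the exact logarithmic exponent for Matérn kernels and a sharp boundary between nearly linear and nearly square-root regret.

Our results are statistical, and we do not claim that the algorithms are computationally efficient. We have not tracked the dependence of constants on horizon and dimension, nor determined the $o(1)$ terms. The critical case $W(W(r))=\exp(r^{1+o(1)})$ and systems with process noise are also not settled here.

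## Appendix A: Theory

Section A.1 proves Proposition 1. Section A.2 builds the protocol, which gives Propositions 2 and 3 in Sections A.3 and A.4. Section A.5 proves the lower bound, and Section A.6 completes the proof of Theorem 4. Facts 1–5 are collected in Section A.7. Auxiliary symbols are local to each section.

### A.1 Bounding Regret with the Model Complexity

*Proof of Proposition 1.* Outputs are uniformly bounded, so each episode has regret at most $C$. An event of probability $1/N$ therefore contributes at most $C$ to $\mathbb ER_N$.

Consider Algorithm 1 and put $K=\mathcal K(1/N)$. Let $\psi$ be the basis of Fact 4, divided by $2\sqrt K$. Then $\|\psi\|_2\le1$, and each output coordinate is within $1/N$ of some $\langle w,\psi\rangle$ with $\|w\|_2\le CK$. Write
$$\psi_i=\psi(u_i,t_i),\qquad V_n=I+\sum_{i\le n}\psi_i\psi_i^\top,\qquad\sigma_n=\|\psi\|_{V_n^{-1}} .$$

In the $V_n$-norm, the error of the ridge estimate has three parts.

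- Regularization contributes at most $\|w\|_2$.
- The approximation errors $b_i$ contribute $\|\sum_ib_i\psi_i\|_{V_n^{-1}}\le\|b\|_2\le1$.
- By Fact 5, noise contributes at most $C\sqrt{K\log N}$, for all $n\le N$ and all coordinates, with probability at least $1-1/N$.

On this event, $|y_{g^*}-\mu_n|\le\beta\sigma_n+1/N$ everywhere. By optimism, the regret of episode $n$ is at most
$$2\beta\int_0^1\sigma_{n-1}(u_n,t)\,dt+\frac3N\le4\beta\sigma_{n-1}(u_n,t_n)+\frac3N .$$
Since $\sigma_n\le1$, we have $\sum_n\sigma_{n-1}(u_n,t_n)^2\le2\log\det V_N\le2K\log(1+N)$. Cauchy–Schwarz gives the first bound.

For Algorithm 2, we may assume that exploration ends within $N$ episodes, since otherwise the bound is trivial. With probability at least $1-1/N$, all averages are accurate within $\varepsilon/A$. Then $|y_{\hat g}-y_{g^*}|$ is at most $2\varepsilon/A$ on $\mathcal Q$, and hence at most $3\varepsilon$ everywhere. The committed input is thus $6\varepsilon$-optimal. ∎

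### A.2 Simulating a Trajectory with Few Bits

**Lemma 6.** *There is an entire function $\phi$, real on $\mathbb R^d$, with $|\phi(z)|\le Ce^{-\sqrt{|z|}/C}$ for $|\operatorname{Im}z|\le2$, such that every $g\in\mathcal G$ has an expansion*
$$g(z)=\sum_{j\ge0}\sum_{v\in\mathbb Z^d}\theta_{jv}\,\phi(2^jz-v),\qquad\sum_v|\theta_{jv}|^2\le\frac{C_0}{W(2^j)^2}.\tag{1}$$

*Proof.* By Fact 2, choose $\hat\phi$ even, Gevrey, equal to one on $[-2,2]^d$ and supported in $(-\pi,\pi)^d$. The same fact gives the decay of $\phi$.

Let $g_0$ be the part of $g$ with frequencies $\|\xi\|_2\le2$. For $j\ge1$, let $g_j$ be the part with $2^j<\|\xi\|_2\le2^{j+1}$. The function $g_j(2^{-j}\cdot)$ has spectrum in $[-2,2]^d$. The sampling theorem gives its expansion, with $\theta_{jv}=g_j(2^{-j}v)$.

For each component, Parseval's identity gives $\sum_v\theta_{jv}^2=2^{jd}\|g_j\|_{L^2}^2$. The squared RKHS norm is a constant multiple of $\int|\hat g|^2/S$. Hence $\|g_j\|_{L^2}^2\le C2^{-jd}W(2^j)^{-2}$. ∎

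Consider a sum at a single level $j$ with coefficients bounded by $a$, on the strip $|\operatorname{Im}z|\le2^{-j}$. By the decay of $\phi$ and Cauchy's estimates:

- its derivatives of order $l$ are at most $C_l2^{jl}a$;
- its terms with $|2^jz-v|\ge\Lambda$ contribute at most $Cae^{-\sqrt\Lambda/C}$.

Call a sum over the levels $2^j\le\Omega$ *dominated* if its coefficients satisfy the bound in (1). Since $\sum_j2^j/W(2^j)<\infty$, dominated sums are bounded and Lipschitz on $|\operatorname{Im}z|\le1/\Omega$, with constants independent of $\Omega$. In the same way, $\mathcal G$ is bounded in $C^\alpha(\mathbb R^d)$ for $\alpha<\nu$. All real trajectories considered below therefore stay in a fixed box $\mathcal Z\subset\mathbb R^d$.

Given $\Omega$ and $\ell\le\sqrt\Omega$, let $g^\Omega$ keep the terms of (1) with $2^j\le\Omega$ and $|v|\le C_1(2^j+\ell^2)$, where $C_1$ is large. For each fixed $b\in(0,1)$ we have $\sum_jW(2^j)^{-b}<\infty$, so
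$$\sup_{\mathcal Z}|g-g^\Omega|\le CW(\Omega)^{b-1}+Ce^{-\ell}.\tag{2}$$
By Grönwall's inequality, the outputs satisfy a bound of the same form.

In a *protocol*, Alice holds $u$ and Bob holds $g$. Each message is a function of the sender's data and the earlier messages. The pairs producing a transcript $\mathsf T$ therefore form a product set $\Pi_{\mathsf T}\times\mathcal G_{\mathsf T}$, and these sets partition $\Pi\times\mathcal G$. Protocols are used only to construct features and designs.

**Lemma 7.** *Let $2\le s\le\Omega$, $0<\delta\le1/2$ and $1/s\le\tau\le1$. Fix a time interval of length at most $\tau$ and a starting state in a fixed bounded set, both known to the two parties. There is a protocol using at most*
$$C\big(\tau s+(\delta W(s))^{-2}\big)\log^C(\Omega/\delta)$$
*bits whose transcript determines dominated sums $\bar g_t=(\bar f_t,\bar h_t)$, piecewise constant in $t$, with the following property. If $\dot{\bar x}=\bar f_t(\bar x,u)$, then*
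$$|g^\Omega(z)-\bar g_t(z)|\le C\delta\log\Omega\quad\text{for all }z\in\mathbb C^d\text{ with }|z-(\bar x(t),u(t))|\le1/\Omega.\tag{3}$$

*Proof.* Bob rounds each coefficient of $g^\Omega$ toward zero to a multiple of $\delta$. He first sends all nonzero rounded coefficients at levels $2^j>s$, with their indices. By (1), each level has at most $C(\delta W(s))^{-2}$ of them.

Divide the interval into $\lceil\tau s\rceil$ equal steps, and put $\Lambda=C\log^2(1/\delta)$ with $C$ large. Each step proceeds as follows.

1. Alice sends her current point $(\bar x,u)$, rounded to some $z_0\in s^{-1}\mathbb Z^d$.
2. Bob sends the rounded coefficients with $2^j\le s$ and $|2^jz_0-v|\le2\Lambda$.
3. These coefficients and those of Bob's first message define $\bar g_t$ during the step. Alice integrates $\bar x$ to the end of the step.

A step involves at most $C\Lambda^d\log\Omega$ coefficients. A coefficient with its index, or a point $z_0$, takes $C\log(\Omega/\delta)$ bits. This proves the bound on the length.

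Rounding toward zero preserves domination, so $(\bar x,u)$ has bounded speed. Any $z$ as in (3) is thus within $C/s$ of $z_0$. The terms with $2^j\le s$ that Bob omitted satisfy $|2^jz-v|\ge\Lambda$, and together contribute at most $\delta$. Rounding contributes at most $C\delta$ per level. ∎

### A.3 Bounding Model Complexities for Infinite Smoothness

*Proof of Proposition 2.* Fix a small $\beta\in(0,1)$, and then a large integer $m$, both depending on $\gamma$. Put
$$\Omega=\min\{W(r^{1+\beta}),e^{r^\beta}\},\qquad\ell=r^3,\qquad s=r^{1+2\beta},\qquad\delta=\Omega^{-1-\beta/4}.$$
Since $\nu=\infty$, we have $r=\Omega^{o(1)}$.

**Step 1: Truncation.** Suppose that $\Omega=W(r^{1+\beta})$. Fact 1 and $\nu=\infty$ give
$$\Omega\ge W(r)^{1+\beta/2}\ge(\sqrt r\,W(r))^{1+\beta/4},$$
and so $W(\Omega)\ge\Phi(r)^{1+\beta/8}$. The other case, $\Omega=e^{r^\beta}$, occurs for large $r$ only if $p=\infty$. Fact 1 then gives $W(\Omega)\ge e^{2r^2}$.

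In both cases $W(\Omega)\ge\varepsilon^{-1-\beta/8}$. By (2) with $b=\beta/20$, replacing $g$ by $g^\Omega$ changes outputs by $o(\varepsilon)$.

**Step 2: Localization.** Fact 1 gives $W(s)\ge W(r^{1+\beta})^{1+\beta/4}\ge1/\delta$. Apply Lemma 7 on $[0,1]$, starting from $0$. The protocol uses at most $r^{1+C\beta}$ bits, where $C$ depends only on $d$. For small $\beta$, it has at most $\exp(r^{1+\gamma})$ transcripts.

**Step 3: A holomorphic deformation.** Fix a transcript $\mathsf T$ and a pair $(u,g)\in\Pi_{\mathsf T}\times\mathcal G_{\mathsf T}$. Write $g^\Omega=g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the levels $2^j\le\Omega^{1/m}$. Since $\nu=\infty$, we have $|g_{\rm hi}|\le\Omega^{-m-2}$ on the strip of width $1/\Omega$.

For $\zeta\in\mathbb C$, let $x_\zeta$ and $y_\zeta$ be the state and output of the time-dependent system
$$\bar g_t+\zeta\,(g_{\rm lo}-\bar g_t)+\zeta^mg_{\rm hi}.\tag{4}$$
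At $\zeta=0$ the state is $\bar x$. At $\zeta=1$ the system is $g^\Omega$.

Let $|\zeta|\le R:=\Omega^{\beta/8}$. As long as $|x_\zeta-\bar x|\le1/\Omega$, (3) shows that (4) differs from $\bar g_t$ at $(x_\zeta,u)$ by at most
$$CR\delta\log\Omega+2R^m\Omega^{-m-2}=o(1/\Omega).$$
The field $\bar f_t$ is uniformly Lipschitz on the strip, so Grönwall's inequality gives $|x_\zeta-\bar x|=o(1/\Omega)$. The solution thus never leaves this neighborhood of $\bar x$.

By Fact 3, $y_\zeta(t)$ is holomorphic and bounded by $C$ on $|\zeta|<R$. Let $n=\lfloor\log(C/\varepsilon)/\log R\rfloor$. By Cauchy's estimates, the Taylor polynomial of degree $n$ at $\zeta=0$ approximates $y_\zeta(t)$ at $\zeta=1$ within $\varepsilon/2$.

**Step 4: Counting features.** For fixed $(\mathsf T,u,t)$, consider the system
$$(1-\zeta)\bar g_t+\sum_{j,v}\omega_{jv}\,\phi(2^j\cdot-v),$$
with the sum over the indices kept in $g^\Omega$. Its output is holomorphic in $(\zeta,\omega)$ near zero, and its power series does not depend on $g$. We obtain (4) by substituting $\omega_{jv}=\zeta\theta_{jv}$ at low levels and $\omega_{jv}=\zeta^m\theta_{jv}$ at high levels.

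The approximation from Step 3 is therefore a polynomial in $\theta$ whose coefficients depend only on $(\mathsf T,u,t)$. It has degree at most $n$ in the low variables, of which there are at most $\Omega^{2d/m}-1$. It has degree at most $n/m$ in the high variables, of which there are at most $\Omega^{2d}-1$. The number of monomials is at most
$$\Omega^{4dn/m}\le(C/\varepsilon)^{32d/(m\beta)}.$$

Let $E_{\mathsf T}$ be the span of the coordinates of these approximations, as $g$ ranges over $\mathcal G_{\mathsf T}$. It consists of bounded Borel functions on $\Pi_{\mathsf T}\times[0,1]$. For large $m$, its dimension is at most $K_0:=\varepsilon^{-\gamma}$.

For each $g$, the sets $\Pi_{\mathsf T}$ with $g\in\mathcal G_{\mathsf T}$ partition $\Pi$. Extending the spaces $E_{\mathsf T}$ by zero and adding them proves the rank bound.

**Step 5: The design.** For each pair of transcripts, apply Fact 4 to $E_{\mathsf T}+E_{\mathsf T'}$ on $(\Pi_{\mathsf T}\cap\Pi_{\mathsf T'})\times[0,1]$. Let $\mathcal Q$ collect the resulting points, at most $2K_0$ per pair.

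Given $g$, $g'$ and $u$, let $\mathsf T$ and $\mathsf T'$ be the transcripts of $(u,g)$ and $(u,g')$. On the corresponding set, each coordinate of $y_g-y_{g'}$ is within $2\varepsilon$ of $E_{\mathsf T}+E_{\mathsf T'}$. Hence
$$|(y_g-y_{g'})(u,t)|\le2\varepsilon+4K_0\Big(\max_{\mathcal Q}|y_g-y_{g'}|+2\varepsilon\Big),$$
which is the claimed design property. ∎

### A.4 Bounding Model Complexities for Finite Smoothness

Let $n=\lceil\alpha\rceil$. Since $n<\alpha(1+\alpha)$, we can fix an integer $q\ge2$ with
$$\Gamma:=(2nq+1)^n\le\tfrac12q^{\alpha(1+\alpha)}.\tag{5}$$
Put $\varepsilon=r^{-\alpha(\alpha+1/2)}$, and let $m$ be the least integer with $q^{-m}\le\varepsilon$. Thus $m=O(\log r)$.

A *lattice input* is an element of $\Pi$ that is linear between consecutive multiples of $q^{-m}$ and takes values in $L_uq^{-m}\mathbb Z^{d_u}$ at those times. Rounding toward zero shows that lattice inputs are $C\varepsilon$-dense in $\Pi$. Outputs are Lipschitz in $u$ and $t$, so it suffices to treat lattice inputs and positive grid times.

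Fix such a time $t$. Only the input on $[0,t]$ matters, and we hold it constant afterwards. A *window of level $l$*, for $0\le l\le m$, is an interval $[iq^{-l},(i+1)q^{-l}]\cap[0,t]$ of positive length. Set
$$\Delta_l=q^{-l(1+\alpha)}r^{-\alpha-1/2},\qquad\lambda_l=\Delta_l^{1/\alpha}.$$
Taylor polynomials of flow and output maps have degree $\lfloor\alpha\rfloor$. By Fact 3, their error at distance $\rho$ is at most $C\rho^\alpha$.

**Lemma 8.** *Each window of level $l$ has a list of at most $\exp(r\log^Cr)$ lattice inputs on that window with the following property. Take any lattice input $u$, any two systems in $\mathcal G$, and a reachable starting state for each. Then the list contains an input $\tilde u$ such that:*

1. *$\tilde u$ agrees with $u$ at both ends of the window;*
2. *for each of the two systems, the Taylor polynomials at its starting state of the flow maps under $u$ and $\tilde u$ differ by at most $C\Delta_l$ on the complex ball of radius $\lambda_l$ about that state.*

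*Proof.* Write $\Delta=\Delta_l$ and $\lambda=\lambda_l$. Apply Lemma 7 with
$$\tau=q^{-l},\qquad s=r/\tau,\qquad\delta=1/(\sqrt r\,W(s)).$$
Take $\ell=\sqrt\Omega$, and let $\Omega$ be a fixed power of $r$ large enough that (2) is at most $\delta$. The protocol uses at most $r\log^Cr$ bits. By Grönwall's inequality and $\alpha<\nu$, Alice's endpoint is within $C\tau\delta\log\Omega\le\Delta$ of the true one.

Let Alice finish by announcing her endpoint to accuracy $\Delta$. If two inputs give the same transcript with a system, their true endpoints under that system then differ by at most $4\Delta$.

A *record* consists of:

- the two end values of an input;
- two points $x_1,x_2\in\lambda\mathbb Z^{d_x}$ within distance $\lambda$ of reachable states;
- a transcript for each starting point in each of the grids $x_i+\lambda\{0,\dots,n\}^{d_x}$, $i=1,2$.

There are at most $\exp(r\log^Cr)$ records. For each record, put on the list one lattice input that has these end values and lies in $\Pi_{\mathsf T}$ for all its transcripts, if such an input exists.

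Given $u$ and the two systems, round their starting states to $x_1,x_2$ and run the protocols. This gives a record compatible with $u$. Let $\tilde u$ be its listed input. By the product structure, $\tilde u$ produces the same transcripts with these two systems.

For each system, the two flow maps thus differ by at most $4\Delta$ on its grid. Their Taylor polynomials differ there by at most $4\Delta+C\lambda^\alpha\le C\Delta$. Tensor Lagrange interpolation extends this bound to the complex ball. ∎

**Lemma 9.** *Fix a lattice input $u$, two systems, and $Q\le nq$ distinct windows of level $l$. On each window choose $\tilde u$ by Lemma 8, at the starting states reached under $u$. For $S\subseteq\{1,\dots,Q\}$, let $u^S$ be $u$ with the windows outside $S$ replaced by these choices. For each of the two systems $g$, there is a polynomial $P$ of degree at most $n$ with*
$$|y_g(u^S,t)-P(\mathbf 1_S)|\le C\Delta_l^\alpha\qquad\text{for all }S.$$

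*Proof.* Again write $\Delta=\Delta_l$ and $\lambda=\lambda_l$. The end values agree, so $u^S$ is a lattice input and $u^S(t)=u(t)$.

The output is a composition of at most $2Q+2$ maps: the flows over the windows, the flows over the gaps, and the output map. Express all of them in deviations from their values under $u$. Let $P_i$ be the Taylor polynomial of the $i$th map under $u$, and let $P_i+D_i$ be the one under $\tilde u$. For the gaps and the output map, set $D_i=0$. For complex $|e|\le\lambda$,
$$|P_i(e)|\le C|e|,\qquad|D_i(e)|\le C\Delta.$$

Under $u^S$, all deviations between consecutive maps are $O(\Delta)$. Replacing the maps by their Taylor polynomials therefore changes the output by $O(\Delta^\alpha)$.

Let $G(\zeta)$ be the composition of the polynomials $P_i+\zeta_iD_i$, with one variable for each window. If $|\zeta|\le R:=\lambda/(C\Delta)$ with $C$ large, induction over the maps shows that all deviations stay below $\lambda$. In particular, $|G|\le\lambda$ there.

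By Cauchy's estimates along rays, the part of $G$ of total degree at most $n$ approximates $G$ on $\{0,1\}^Q$ within
$$2\lambda R^{-n-1}\le C\Delta^{1+n(1-1/\alpha)}\le C\Delta^\alpha,$$
where we used $n\ge\alpha$. Substitute $\zeta=\mathbf 1-\mathbf 1_S$ and add the constant $y_g(u,t)$. ∎

*Proof of Proposition 3.* Let $\mathcal A_l$ contain the lattice inputs for which $[0,t]$ can be partitioned into:

- at most $n$ *open* windows of level $l$, on which the input is arbitrary;
- at most $nql$ other windows, on each of which the input belongs to that window's list.

The set $\mathcal A_0$ contains all lattice inputs. A window of level $m$ carries a single linear piece, so $|\mathcal A_m|\le\exp(r\log^Cr)$.

Fix $g,g'$ and put $M_l=\max_{u\in\mathcal A_l}|(y_g-y_{g'})(u,t)|$. Given $u\in\mathcal A_l$ with $l<m$, split its open windows into $Q\le nq$ windows of level $l+1$ and apply Lemma 9. If $|S|\le n$, then $u^S\in\mathcal A_{l+1}$.

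By Möbius inversion, every polynomial of degree at most $n$ satisfies
$$P(\mathbf 1)=\sum_{|S'|\le n}\ \sum_{S\subseteq S'}(-1)^{|S'\setminus S|}P(\mathbf 1_S).$$
This sum has at most $\Gamma$ terms. Applying it to the difference of the two polynomials from Lemma 9 gives
$$M_l\le\Gamma M_{l+1}+C\Delta_{l+1}^\alpha .$$

Since $\Delta_l^\alpha=\varepsilon q^{-l\alpha(1+\alpha)}$, condition (5) makes the amplified errors a geometric series. Thus
$$M_0\le\Gamma^mM_m+C\varepsilon\le r^CM_m+C\varepsilon .$$
The union of the sets $\mathcal A_m\times\{t\}$ over all positive grid times is the required design. ∎

### A.5 Bounding Regret from Below

Take $H=0$ and $c(y,u)=y_1$. Components of $g$ that are not specified are zero.

**The square-root term.** Choose an RKHS function $h_0$ such that $h_0(0,\cdot)$ is nonconstant on $[-1,1]^{d_u}$. Consider the two systems with $f=0$ and $h_1=\pm bN^{-1/2}h_0$. For every input, their regrets sum to a fixed positive multiple of $N^{-1/2}$. For a small constant $b$, Pinsker's inequality bounds the total variation distance between the two experiments by $1/2$. Hence $\mathfrak R_N\ge\sqrt N/C$.

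If $\kappa>0$, then $\Phi(r)\ge e^r$ for large $r$, and the second lower bound follows from the first. From now on, assume $\kappa=0$.

**Lemma 10.** *Fix $\beta\in(0,1)$ and a compactly supported Gevrey function $\Psi$ on $\mathbb R^d$. Let $G$ be a signed sum of $n\le s$ translates of $\Psi(s\,\cdot)$ whose supports do not overlap. For large $s$,*
$$\|G\|_k\le B\sqrt n\,W(s^{1+\beta}).$$

*Proof.* Put $b=\beta/(d+2)$, and split $\int|\hat G|^2/S$ at $\|\xi\|_2=s^{1+b}$. Since $\|G\|_{L^2}^2\le Cns^{-d}$, the inner part is at most $Cns^{bd}W(s^{1+b})^2$.

On the outer part, Fact 2 gives $|\hat G(\xi)|\le C\exp(-\|\xi\|_2^{b/4}/C)$. Since $\kappa=0$, this part is at most $C$.

Finally, Fact 1 gives $W(s^{1+\beta})^2\ge s^{(d+1)b}W(s^{1+b})^2$. The spare factor $s^b$ absorbs the constants. ∎

**The hard systems.** Let $\chi:\mathbb R\to[0,1]$ be a Gevrey function that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(\rho)=\chi(4\rho-2)$, $a=\min\{1,L_u/4\}$ and $z=(x,u)$. For $\theta\in\{\pm1\}^D$, define
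$$f_1=b\,\chi(2u_1/a)\prod_{i=1}^d\chi(z_i),$$
$$f_2=A\sum_{j=1}^D\theta_j\,\psi\Big(\frac{4Dx_1}b-j+1\Big)\,Du_1\prod_{i=2}^d\chi(Dz_i),\qquad A=\frac1{\sqrt D\,W(D^{1+\beta})}.$$
Here $b\le1$ is a constant small enough that $\|f_1\|_k\le B$. Lemma 10 gives $\|f_2\|_k\le B$ for large $D$.

Along any trajectory, $|x_1|\le1$ and $|x_2|\le2A\le1/D$, so the cutoffs in the state variables equal one. The coordinate $x_1$ is a nondecreasing clock that does not depend on $\theta$. It has speed $b$ when $|u_1|\le a/2$, and it stops when $u_1=a$.

**A good input.** Divide $[0,1/4]$ into $D$ equal intervals. On the $j$th, with local time $\rho\in[0,1]$, apply
$$u_1=\theta_j(a/D)\min\{\rho,1-\rho\}.$$
Then increase $u_1$ linearly to $a$ during $[1/4,1/2]$ and hold it there. Keep all other input coordinates at zero. This input lies in $\Pi$.

Each of the $D$ intervals increases $x_2$ by $c_0A/D$, for a constant $c_0>0$. During $[1/2,1]$, the pair $(x,u)$ rests at a point $z^\circ$ that does not depend on $\theta$. Its second coordinate is $\eta:=c_0A$. Define the sensor
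$$h_1(z)=-\varepsilon\prod_{i=1}^d\chi\big(4(z_i-z_i^\circ)/\eta\big),\qquad\varepsilon=1/W(\eta^{-1-\beta}).$$
Lemma 10 gives $\|h_1\|_k\le B$. The good input has cost at most $-\varepsilon/2$. The output vanishes whenever $x_2\le\eta/2$.

**Inputs chosen without knowing $\theta$.** Fix any input, and let $\theta$ be uniform. The $j$th term of $f_2$ is nonzero only while $x_1$ is in its $j$th cell and $|u_1|\le2/D\le a/2$. The clock then has speed $b$, so this lasts for total time at most $1/(4D)$.

Cell $j$ therefore contributes $\theta_ja_jA/D$ to $x_2$, where $|a_j|\le1/2$ and $a_j$ does not depend on $\theta$. The cells are crossed in order, and an unfinished cell contributes at most $A/(2D)$. By Hoeffding's maximal inequality,
$$\mathbb P\Big(\max_tx_2(t)>\frac\eta2\Big)\le\mathbb P\Big(\max_i\sum_{j\le i}\theta_ja_j>\frac{c_0D-1}2\Big)\le e^{-D/C}.$$

Run the learner against a sensor that is identically zero. Its $N$ inputs are then independent of $\theta$. Take $D=\lceil C\log(2N)\rceil$. With probability at least $1/2$, none of these inputs drives $x_2$ above $\eta/2$.

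On that event, the run against the true sensor, with the same noise and internal randomness, is identical. Every episode then has regret at least $\varepsilon/2$. Consequently $\mathfrak R_N\ge\varepsilon N/4$. The argument is unchanged if the learner knows $h$ and continuously observes $y$ and all state coordinates except $x_2$, without noise.

Put $r=D^{1+\beta}$. For large $N$, Fact 1 gives
$$\eta^{-1-\beta}\le(\sqrt r\,W(r))^{1+2\beta}\le\sqrt{r^{1+4\beta}}\;W(r^{1+4\beta}),$$
so $\varepsilon\ge1/\Phi(D^{(1+\beta)(1+4\beta)})$. Choosing $\beta$ small and applying Fact 1 once more yields $\varepsilon/4\ge1/\Phi((\log N)^{1+\gamma})$. This proves the lower bound of Theorem 4. ∎

### A.6 Bounding the Minimax Regret

*Proof of the upper bound in Theorem 4.* Put
$$r=(\log N)^{1-\gamma/2},\qquad\varepsilon_0=1/\Phi\big((\log N)^{1-\gamma}\big),\qquad\gamma'=\gamma/100.$$
Then $\exp(r^{1+\gamma'})=N^{o(1)}$ and $e^{-r^2}\le1/N$.

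**Case 1: $\nu<\infty$.** Here $\Phi(s)=s^{\nu(\nu+1/2)+o(1)}$. Choose $\alpha$ close enough to $\nu$ that $r^{-\alpha(\alpha+1/2)}=o(\varepsilon_0)$. By Propositions 1 and 3, Algorithm 2 has regret at most $N^{o(1)}+o(\varepsilon_0N)$.

**Case 2: $\nu=\infty$ and $\varepsilon_0\ge N^{-1/8}$.** Put $\varepsilon=\varepsilon_0^{1+\gamma/8}$. Fact 1 gives $\varepsilon\ge1/\Phi(r)$, and we also have $N^{-1/4}\le\varepsilon\le1/r$. Apply Proposition 2 with exponent $\gamma'$. Algorithm 2 has regret at most
$$N^{o(1)}\varepsilon^{-2-\gamma'}+C\varepsilon^{1-\gamma'}N\le N^{1/2+\gamma}+\varepsilon_0N .$$

**Case 3: $\nu=\infty$ and $\varepsilon_0<N^{-1/8}$.** For large $N$, Fact 1 forces $p=\infty$, and then gives $\Phi(r)\ge\varepsilon_0^{-8}\ge N$. Proposition 2 yields $\mathcal K(1/N)\le N^{\gamma'+o(1)}$. Algorithm 1 therefore has regret at most $N^{1/2+\gamma}$. ∎

*Proof of Corollary 5.* In part 1, $\Phi\ge W\circ W$ gives $\Phi((\log N)^{1-\gamma})\ge N$ for all small $\gamma$.

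In part 2, if $\nu<\infty$, then $\Phi$ is polynomially bounded. If $\nu=\infty$, Fact 1 gives $\Phi(r)\le W(W(r^{1+\gamma}))$. In both cases, $\Phi((\log N)^{1+\gamma})=N^{o(1)}$ for small $\gamma$.

Both claims now follow from Theorem 4 and the trivial bound $\mathfrak R_N\le CN$. ∎

### A.7 Useful Facts and Inequalities

**Fact 1 (Growth of $W$).** *Fix $a>1$ and $A>0$. For all large $r$,*
$$W(r)\ge r,\qquad W(r^a)\ge W(r)^{(1+a)/2},\qquad\Phi(r^a)\ge\Phi(r)^{1+(a-1)/4}.$$
*If $p<\infty$, then $\log W(r)$ and $\log\Phi(r)$ are at most $(\log r)^C$. If $p=\infty$, then $\log W(r)\ge(\log r)^A$ and $\Phi(r^a)\ge\Phi(r)^A$.*

*Proof.* The first two inequalities follow from $\nu>1$ and $a^p\ge a$. They imply $\sqrt{r^a}\,W(r^a)\ge(\sqrt r\,W(r))^{(1+a)/2}$. Applying $W$ and the second limit of Assumption 2 gives both bounds on $\Phi(r^a)$. The bounds in terms of $\log r$ follow by iterating that limit with $a=2$. ∎

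**Fact 2 (Gevrey cutoffs; Rodino, 1993, Chapter 1).** *Call $\Psi$ Gevrey if its derivatives of order $l$ are bounded by $C^{l+1}(l!)^2$. For every compact set and open neighborhood of it, there is a Gevrey function with values in $[0,1]$ that equals one on the set and is supported in the neighborhood. Compactly supported Gevrey functions are closed under products and under multiplication by polynomials. Their Fourier transforms are entire and satisfy $|\hat\Psi(\xi)|\le Ce^{-\sqrt{|\xi|}/C}$ on every fixed strip around $\mathbb R^d$.*

**Fact 3 (Dependence on data).** *Consider an ODE whose right-hand side is piecewise continuous in time.*

1. *If it is holomorphic in the state and in a parameter, then the solution is holomorphic in the parameter wherever it exists on the whole time interval.*
2. *If it is uniformly bounded in $C^\alpha$ as a function of the state, for a non-integer $\alpha>1$, then its flow maps over times at most one have differentials uniformly bounded in $C^{\alpha-1}$.*

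These are the standard consequences of Picard iteration and of Grönwall's inequality for the variational equations.

**Fact 4 (Barycentric spanner; Awerbuch and Kleinberg, 2004).** *A $K$-dimensional space $E$ of bounded functions on a set has points $z_1,\dots,z_K$ and a basis $e_1,\dots,e_K$ such that $|e_i|\le2$ and $e=\sum_ie(z_i)e_i$ for every $e\in E$.*

*Proof.* Choose points whose evaluation determinant has at least half the supremal absolute value, and apply Cramer's rule. ∎

**Fact 5 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\psi_i$ be predictable vectors, let $\epsilon_i$ be conditionally $\sigma$-sub-Gaussian, and put $V_n=I+\sum_{i\le n}\psi_i\psi_i^\top$. With probability at least $1-\delta$, for all $n$,*
$$\Big\|\sum_{i\le n}\epsilon_i\psi_i\Big\|_{V_n^{-1}}^2\le\sigma^2\big(\log\det V_n+2\log(1/\delta)\big).$$
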